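# Sharp thresholds for variable selection in sparse finite mixture regression from unpaired data with bounded i.i.d. covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized minimum Hellinger distance method of Tang and Karunamuni selects variables in a finite mixture regression (FMR) model without using the pairing of responses with covariates. We determine what any method of this kind can select in high dimensions. The model has normal errors, fixed numbers of components and active covariates, and non-proportional slope vectors with overlapping ranges. Its $p$ covariates are i.i.d., with a positive continuous density on a compact interval. The marginal law of the response then says nothing about which covariates are active. Let the noise level be $c/\log p$, with $\log p=o(n)$ and $\log\log n=o(\log p)$. Apart from finitely many critical values of $c$, the covariates that can be selected are exactly those in the set maximizing an explicit set function, which does not depend on $n$. As $c$ grows, components are lost in a staircase of sharp transitions. A penalized minimum-distance procedure attains every threshold and tolerates $o(\sqrt{n\log p})$ outliers. No procedure tolerates a larger order.

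**Keywords** Finite mixture regression · Variable selection · Unpaired data · Phase transition · Breakdown

## 1 Introduction

We study variable selection in FMR models by methods that ignore which response belongs to which covariate vector. Let $X\in\mathbb R^p$, and let $Z\in\{1,\dots,J\}$ be a latent label with $P(Z=j)=\alpha_j$. The response is

$$
Y=U_Z+\sigma\gamma_Z\,\varepsilon,\qquad U_j=\mu_j+\sum_{k=1}^s\beta_{jk}X_{\tau(k)}, \tag{1}
$$

where $\varepsilon\sim N(0,1)$ and $X,Z,\varepsilon$ are independent. The unknown injection $\tau$ from $[s]=\{1,\dots,s\}$ to $[p]$ locates the active covariates. The remaining parameters $\theta=(\alpha_j,\mu_j,\beta_j,\gamma_j)_{j\le J}$ have true value $\theta_0$. From $n$ independent copies of $(X,Y)$ we keep the $n\times p$ design matrix $\mathbf X$ and the *unordered* set $\mathcal Y=\{Y_1,\dots,Y_n\}$.

Penalized likelihood methods for FMR models were developed by Khalili and Chen (2007), Städler et al. (2010) and Khalili and Lin (2013). In search of robustness, Tang and Karunamuni (2018) proposed minimizing

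$$
\big\|f_{\theta,n}^{1/2}-\hat f_n^{1/2}\big\|^2+\text{penalty}. \tag{2}
$$

Here $\hat f_n$ is a kernel estimate based on the responses, and $f_{\theta,n}$ averages the conditional density of $Y$ over the rows of $\mathbf X$. Only one-dimensional smoothing is needed, because the distance in (2) depends on the data through $(\mathbf X,\mathcal Y)$ alone. They proved an oracle property for fixed $p$, assuming that the marginal law of $Y$ identifies the parameters. They reported difficulties for $p>n$ and left the high-dimensional theory open.

In most of their simulations the covariates are i.i.d. uniform. The marginal law of $Y$ is then the same for every $\tau$, so the identifiability assumption fails. Some information remains, however. The two densities in (2) are computed from the same individuals, and their sampling errors are correlated. The question is how much selection this correlation can support.

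We answer it exactly when $J$ and $s$ are fixed, the covariates are bounded and i.i.d., and $\sigma=c/\log p$. The full conditions are (C1)–(C4) in the Appendix. We show that a set $B$ of active covariates shares $\{\Psi(B)+o(1)\}/\sigma$ nats of information with $\mathcal Y$, for an explicit function $\Psi$. Away from at most $J$ critical values of $c$, the covariates that can be found are those in the maximizer of $\Psi(B)-c|B|$. Selection is thus possible even when $p$ grows faster than every power of $n$, but more observations do not move the thresholds. We also show that the largest tolerable fraction of outliers has order $\sqrt{(\log p)/n}$.

The closest earlier work concerns a single shuffled regression with normal covariates. Hsu et al. (2017) gave lower bounds on the required signal-to-noise ratio. Zhang and Li (2023) recovered a sparse support together with the pairing, and Lufkin et al. (2024) found sharp thresholds for recovering the pairing. These recovery results need a signal-to-noise ratio polynomial in $n$, whereas ours has order $(\log p)^2$. Gong et al. (2026) showed that the coefficients can be estimated without recovering the pairing. They located the transition up to constant factors for $p=o(\log n/\log\log n)$, and also treated detection in higher dimensions and for sparse vectors. Their covariates are unbounded, so neither set of results contains the other. For unpaired samples from different individuals, see Azadkia and Balabdaoui (2024) and Balabdaoui et al. (2025). We know of no earlier sharp threshold for selection alone from unpaired data, or of any threshold of this kind for mixtures.

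Several ideas are borrowed. That unpaired data are informative through nearly normal fluctuations is central to Bai and Hsing (2005), Jiao et al. (2025) and Gong et al. (2026), and we use the second-moment bound of the first two papers. Comparing the information in each subset of covariates with the cost of locating it is the multiple-access view of support recovery (Jin et al. 2011; Scarlett and Cevher 2017). Our normal approximation is a Lindeberg argument in the spirit of Korada and Montanari (2011). The main new step is to prove that a slightly perturbed histogram retains almost all of the information, uniformly in $n$.

Section 2 gives the thresholds and a procedure attaining them. Section 3 treats outliers, Sect. 4 computation, and Sect. 5 examples. Section 6 concludes. Conditions and proofs are in the Appendix.

## 2 Variable selection from the marginals

Let $S_j=\{k:\beta_{jk}\neq0\}$ and $T=\bigcup_jS_j$. Write $f_j$ for the density of $U_j$ and $f=\sum_j\alpha_jf_j$. For $B\subset[s]$, let $X_B=(X_{\tau(k)})_{k\in B}$, and let $\mathbf X_B$ denote the corresponding columns of $\mathbf X$. We say that $B$ *resolves* component $j$ if $S_j\subset B$. At $\theta_0$, define

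$$
\Psi(B)=-\frac1{4\pi}\int_{\{f>0\}}\int_{\mathbb R}\log\Big(1-\sum_{j:\,S_j\subset B}\frac{\alpha_j^2f_j(y)}{f(y)}\,e^{-\gamma_j^2\omega^2}\Big)\,d\omega\,dy. \tag{3}
$$

This is finite, since the sum is at most $\max_j e^{-\gamma_j^2\omega^2}$ and $f$ has bounded support. Let $L_B$ be the density of $\mathcal Y$ given $\mathbf X_B$, relative to the marginal law of $\mathcal Y$. We write $I(\cdot\,;\cdot)$ for mutual information.

**Theorem 1** *Under (C1)–(C4), for every $B\subset[s]$,*

$$
\sigma\log L_B\to_P\Psi(B)\qquad\text{and}\qquad \sigma I(\mathbf X_B;\mathcal Y)\to\Psi(B).
$$

Locating one covariate costs $\log p=c/\sigma$ nats. We therefore put

$$
\Psi_c(B)=\Psi(B)-c|B|,
$$

and call $c$ *critical* if $\Psi_c$ has more than one maximizer.

The sum in (3) is increasing and supermodular in $B$, and $-\log(1-x)$ is increasing and convex. Hence $\Psi$ is supermodular, and we can use a standard argument (Topkis 1978). If $c\le c'$ and $B,B'$ maximize $\Psi_c,\Psi_{c'}$, then

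$$
c|B'\setminus B|\ge\Psi(B\cup B')-\Psi(B)\ge\Psi(B')-\Psi(B\cap B')\ge c'|B'\setminus B|.
$$

Taking $c=c'$ shows that $\Psi_c$ has a largest maximizer, which we denote by $T_c$. Taking $c<c'$ shows that $B'\subset B$. Every maximizer is a union of supports $S_j$. Thus $T_c$ decreases from $T$ to $\emptyset$, and there are at most $J$ critical values. The smallest is

$$
\Gamma=\min_{B\subsetneq T}\frac{\Psi(T)-\Psi(B)}{|T|-|B|}. \tag{4}
$$

We now construct a procedure that finds $\tau(T_c)$. It uses $J$, $s$, the compact parameter set $\Theta$ of (C2) and the covariate density $\eta$ (see Remark 1). Since the $\gamma_j$ are unknown, the noise levels need be known only up to bounded factors.

Fix small constants $\delta,\kappa>0$ and put $h=\delta\sigma$. Choose $R$ such that $|U_j|\le R-1$ throughout $\Theta$. The grid points $y_k=-R+kh$, $1\le k\le\lceil 2R/h\rceil$, cut the line into bins $I_1,\dots,I_M$, of which the first and last are unbounded. Let $\mathbf e(y)\in\{0,1\}^M$ indicate the bin containing $y$. Draw $G\sim N(0,I)$ in $\mathbb R^M$ independently of the data, and form the perturbed histogram

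$$
V=(nh)^{-1/2}\sum_{i=1}^n\mathbf e(Y_i)+\sqrt\kappa\,G .
$$

For $\theta\in\Theta$ and $B\subset[s]$, define

$$
\begin{aligned}
q_{\theta,B}(x)&=E_\theta\{\mathbf e(Y)\mid X_B=x\},\qquad \pi_\theta=E_\theta\,\mathbf e(Y),\qquad \nu_\theta=(n/h)^{1/2}\pi_\theta,\\
\Omega_{\theta,B}&=\kappa I+h^{-1}E_\theta\operatorname{Cov}_\theta\{\mathbf e(Y)\mid X_B\}.
\end{aligned}
$$

None of these depends on $\tau$. A *placement* is an injection $\iota:B\to[p]$ defined on some $B\subset[s]$. It predicts the fluctuation

$$
\xi_{\theta,\iota}=(nh)^{-1/2}\sum_{i=1}^n\big\{q_{\theta,B}\big((X_{i,\iota(k)})_{k\in B}\big)-\pi_\theta\big\}.
$$

For $B=[s]$, this is a binned, centered and rescaled version of $f_{\theta,n}$ in (2).

Let $\varphi(\cdot\,;w,\Omega)$ be the $N(w,\Omega)$ density. Let $\Theta_n\subset\Theta$ be a $\sigma^3$-net of size polynomial in $1/\sigma$, and let $0\le r=o(\log p)$. We minimize

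$$
-\log\varphi\big(V;\ \nu_\vartheta+\xi_{\theta,\iota}+\mathbf o,\ \Omega_{\theta,B}\big)+(1+\delta)|B|\log p \tag{5}
$$

over placements $\iota$, over $\theta\in\Theta_n$ and $\vartheta\in\Theta$, and over $\mathbf o\in\mathbb R^M$ with $\|\mathbf o\|_1\le r$. The vector $\nu_\vartheta$ fits the marginal law, and $\xi_{\theta,\iota}$ fits the fluctuations about it. The shift $\mathbf o$ absorbs outliers, as in She and Owen (2011). The penalty is of extended BIC type (Chen and Chen 2008).

Let $\hat\theta$ and $\hat\iota:\hat B\to[p]$ be minimizers, and put $\hat T=\hat\iota(\hat B)$. Regard each component of $\hat\theta$ resolved by $\hat B$ as a vector in $\mathbb R^{1+p}$, made of its intercept and of its slopes placed by $\hat\iota$. Let $\hat{\mathcal R}$ be the set of these vectors. Define $\mathcal R_c$ in the same way from $\theta_0$, $T_c$ and $\tau$.

**Theorem 2** *Assume (C1)–(C3) and $\log\log n=o(\log p)$, and let $c$ be noncritical. There is $\delta_0>0$, depending on the model and $c$, such that for all fixed $\delta,\kappa\in(0,\delta_0)$ and every $\tau$:*

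1. *$P\{\hat T=\tau(T_c)\}\to1$.*
2. *If $T_c\ne\emptyset$, the Hausdorff distance between $\hat{\mathcal R}$ and $\mathcal R_c$ tends to zero in probability. In particular, with probability tending to one, the vectors in the two sets have the same collection of slope supports.*

No other active covariate can be found, even by a procedure that reports a long list of candidates. For $k\in T\setminus T_c$, put

$$
\Delta_k=\Psi_c(T_c)-\max_{B\supset T_c\cup\{k\}}\Psi_c(B)>0 .
$$

**Theorem 3** *Assume (C1)–(C4), and let $\tau$ be uniformly distributed. Let $k\in T\setminus T_c$ and $0\le a<\Delta_k/c$. Let $\hat{\mathcal L}$ be any list of at most $p^a$ covariates computed from $(\mathbf X,\mathcal Y)$, possibly using randomization, $\theta_0$, $\eta$ and the restriction of $\tau$ to $T_c$. Then $P\{\tau(k)\in\hat{\mathcal L}\}\to0$.*

**Corollary 1** *Assume (C1)–(C4) and $\log\log n=o(\log p)$. If $c<\Gamma$, procedure (5) with small enough $\delta,\kappa$ selects the support of every component consistently. If $c>\Gamma$ and $\tau$ is uniform, every procedure based on $(\mathbf X,\mathcal Y)$ selects $\tau(T)$ with probability tending to zero.*

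*Remark 1* Theorem 2 does not need $\eta$ to be known. The empirical law of all $np$ entries of $\mathbf X$ is within Wasserstein distance $O_P((np)^{-1/2})$ of $\eta$. The map $q_{\theta,[s]}$ is $O(1/\sigma)$-Lipschitz into $\ell_1$. Substituting the empirical law therefore moves every mean in (5) by $O_P(\sigma^{-3/2}p^{-1/2})$ in $\ell_1$, and every covariance by $o_P(1)$ in trace norm, uniformly. By fact (F3) of the Appendix, this changes (5) by $o_P(\log p)$ wherever it is $O(\log p)$. The proof allows errors of this size.

*Remark 2* Theorem 3 applies to any minimizer of (2) whose weights and tuning constants are computed from $(\mathbf X,\mathcal Y)$. It does not apply to an algorithm started from a fit to the paired data, such as the least-absolute-deviation start in the simulations of Tang and Karunamuni (2018).

Other designs can be more informative, since the marginal law may then depend on $\tau$. The next result shows that the gain is limited to logarithmic factors in $n$. Its proof is a counting argument of the kind used for permutation channels (Makur 2020).

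**Theorem 4** *Fix any design matrix, $b\in(0,1)$, $\sigma\le1$ and $n\ge2$. Consider $K$ normal FMR models, of any order and sparsity, whose regression functions are bounded by $R$ at the design points and whose error standard deviations lie in $[b\sigma,\sigma/b]$. If one of them is chosen uniformly, any procedure based on $\mathcal Y$ identifies it with probability at most*

$$
K^{-1}\exp\{C(\sigma^{-1}\log^{3/2}n+\log^2n)\}+C/n,
$$

*where $C$ depends only on $b$ and $R$.*

## 3 Robustness properties

Tang and Karunamuni (2018) measured robustness by the number of outliers needed to make the estimates diverge. For selection, the relevant number is the one needed to destroy selection consistency. We allow an adversary who sees all the data to replace up to $m$ responses and up to $m$ entries in *each* column of $\mathbf X$.

**Theorem 5**

1. *Under the assumptions of Theorem 2, with $\eta$ known, its conclusions hold against every such adversary if $2(s+1)m\le r\sqrt{nh}$. A suitable $r=o(\log p)$ exists whenever $m=o(\sqrt{n\log p})$.*
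2. *Assume (C1)–(C4), let $\tau$ be uniform, and let $m/\sqrt{n\log p}\to\infty$. There is an adversary, changing only responses, with the following property. For every $k\in T$ and $a<1$, any list of at most $p^a$ covariates computed from $\mathbf X$ and the contaminated unordered responses contains $\tau(k)$ with probability tending to zero.*

Part 1 says that outliers below the order $\sqrt{n\log p}$ cost nothing: all thresholds are unchanged. Part 2 holds for every $c>0$. In this model, therefore, discarding the pairing is incompatible with resistance to a fixed fraction of outliers.

## 4 Computational algorithm

The procedure needs no search over pairings.

*Step 1.* Compute $V$, and compute $\nu_\vartheta$ on an $n^{-2}$-net of $\Theta$.

*Step 2.* For every placement $\iota$ and every $\theta\in\Theta_n$, compute $\xi_{\theta,\iota}$ and $\Omega_{\theta,B}$.

*Step 3.* For every $(\vartheta,\theta,\iota)$, minimize (5) over $\mathbf o$, and keep the best result.

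Restricting $\vartheta$ to the net is harmless, since it moves the best $\nu_\vartheta$ by $O((n\sigma)^{-3/2})=o(1)$. Each problem in Step 3 is a convex quadratic program in $O(\log p)$ variables. For fixed $J$ and $s$, their number is polynomial in $n$ and $p$, though of high degree.

## 5 Examples

Suppose that all $\gamma_j=1$. Expanding the logarithm in (3) gives

$$
\Psi(B)=\frac1{4\sqrt\pi}\int_{\{f>0\}}\operatorname{Li}_{3/2}\Big(\sum_{j:\,S_j\subset B}\frac{\alpha_j^2f_j(y)}{f(y)}\Big)dy,\qquad \operatorname{Li}_{3/2}(x)=\sum_{l\ge1}\frac{x^l}{l^{3/2}} .
$$

**One component.** Let the covariates range over an interval of length $\ell$. There is a single transition, at

$$
\Gamma=\frac{\zeta(3/2)}{4\sqrt\pi}\,\frac{\ell\,\|\beta_1\|_1}{|T|}\approx0.368\,\frac{\ell\,\|\beta_1\|_1}{|T|}.
$$

It depends on the covariate law only through $\ell$.

**Two components.** Let the components have the same intercept and the same nonzero coefficients, placed on disjoint sets of covariates. Put $c_0=\ell\|\beta_1\|_1/(4\sqrt\pi\,|S_1|)$. Either regression alone would have threshold $2.612c_0$.

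With equal weights, both components are lost together, at $\frac12\operatorname{Li}_{3/2}(\frac12)c_0\approx0.312c_0$. With weights $\frac34$ and $\frac14$ there are two steps. The smaller component is lost at $\{\operatorname{Li}_{3/2}(\frac58)-\operatorname{Li}_{3/2}(\frac9{16})\}c_0\approx0.116c_0$, and the larger at $\operatorname{Li}_{3/2}(\frac9{16})c_0\approx0.730c_0$.

## 6 Concluding remarks

For bounded i.i.d. covariates and fixed sparsity, the marginal approach can select variables when $p$ is far larger than $n$. What limits it is the product of the noise level and $\log p$, and its tolerance to outliers is a vanishing fraction of the sample.

Our sharp thresholds do not cover growing $s$, or dependent or unbounded covariates. At a critical value of $c$, we do not decide whether the covariates about to be lost can still be found. We also do not claim that the unweighted criterion (2) attains the thresholds. Finding its own threshold would measure the value of the weighting in (5).

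## Appendix

We use the following conditions.

**(C1)** The entries of $\mathbf X$ are i.i.d. Their density $\eta$ is continuous and strictly positive on a compact interval and zero outside it.

**(C2)** $J$, $s$ and $\theta_0\in\Theta$ are fixed. For a given $b\in(0,1)$, $\Theta$ consists of all $\theta$ with $\alpha_j\ge b$, $\sum_j\alpha_j=1$, $b\le\gamma_j\le1/b$, $|\mu_j|\le1/b$, $\beta_j\neq0$ and $|\beta_{jk}|\in\{0\}\cup[b,1/b]$. No two of the true slope vectors are proportional.

**(C3)** $p\to\infty$, $\log p=o(n)$, and $\sigma=c/\log p$ for a fixed $c>0$.

**(C4)** The interiors of the true ranges of $U_1,\dots,U_J$ have a connected union $(y_-,y_+)$.

Unless stated otherwise, $\delta$ and $\kappa$ are fixed and constants may depend on them. Thus $M\asymp1/h\asymp1/\sigma\asymp\log p$ and $nh\to\infty$. We write $\operatorname{Ent}$ for discrete or differential entropy, $\operatorname{KL}$ for relative entropy, and $\varphi,\Phi$ for the standard normal density and distribution function. The subscript $\theta_0$ is dropped. The following facts are elementary.

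**(F1)** Uniformly over $\Theta$, we have $\pi_{\theta,k}\le Ch$, and $\|q_{\theta,B}(x)-q_{\theta',B}(x)\|_1\le C|\theta-\theta'|/\sigma$ on the support of $X_B$. Also $\Omega_{\theta,B}\succeq\kappa I$, $\operatorname{tr}\Omega_{\theta,B}\le CM$, and $z^T\Omega_{\theta,B}z\le CM$ for $z\in[-1,1]^M$.

**(F2)** If $\Omega,\Omega'\succeq\kappa I$, then

$$
|\log\det\Omega-\log\det\Omega'|\le\kappa^{-1}\|\Omega-\Omega'\|_{\rm tr}\le\kappa^{-1}\sqrt M\,\|\Omega-\Omega'\|_{\rm HS}.
$$

**(F3)** If in addition $\|\Omega-\Omega'\|_{\rm tr}=o(1)$, $|w-w'|^2=o(M)$ and $(v-w)^T\Omega^{-1}(v-w)=O(M)$, then $\log\varphi(v;w,\Omega)-\log\varphi(v;w',\Omega')=o(M)$.

**(F4)** For probability measures $P,Q$ and any event $E$,

$$
E_P\Big|\log\frac{dP}{dQ}\Big|\le\operatorname{KL}(P\|Q)+2,\qquad P(E)\log\frac1{Q(E)}\le\operatorname{KL}(P\|Q)+\log2 .
$$

**Lemma 1** *Let $W_1,\dots,W_n$ be independent centered vectors in $\mathbb R^M$ with $|W_i|\le a\le1$, and let $G$ be an independent standard normal vector. The relative entropy of $\sum_iW_i+G$ from the normal law with the same mean and covariance is at most $Cna^3$, with $C$ absolute.*

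*Proof* Let the $W_i'$ be independent centered normal vectors with the covariances of the $W_i$. The relative entropy equals $\operatorname{Ent}(\sum W_i'+G)-\operatorname{Ent}(\sum W_i+G)$. We replace the summands one at a time. Let $S$ be $G$ plus all summands but the $i$th, and let $W$ be $W_i$ or $W_i'$. With $\rho=E(G\mid S)$, it suffices to prove

$$
\operatorname{Ent}(S+W)-\operatorname{Ent}(S)=\tfrac12E(W^T\rho)^2+O(a^3), \tag{6}
$$

because the main term is the same for both choices of $W$. The left side equals

$$
E\big[\operatorname{KL}(S+w\,\|\,S)\big|_{w=W}\big]-\operatorname{KL}(S+W\,\|\,S).
$$

The density of $S+w$ relative to $S$ is $\ell_w=E(e^{w^TG-|w|^2/2}\mid S)$. For $|w|\le1$, Jensen's inequality gives $\|\ell_w-1\|_{L^3}\le C|w|$ and $\|\ell_w-1-w^T\rho\|_{L^2}\le C|w|^2$. Since $|x\log x-(x-1)-\frac12(x-1)^2|\le|x-1|^3$ for $x\ge0$,

$$
\operatorname{KL}(S+w\,\|\,S)=\tfrac12E(w^T\rho)^2+O(|w|^3).
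$$

This also holds for $|w|>1$, when both terms lie in $[0,|w|^2/2]$. In both cases $E|W|^3\le Ca^3$.

Finally, $\operatorname{KL}(S+W\|S)\le\operatorname{KL}(G+W\|G)$. For $W=W_i$ this is at most the chi-squared divergence $Ee^{W^T\tilde W}-1\le a^4$, where $\tilde W$ is an independent copy. For $W=W_i'$ it is at most $\frac14\operatorname{tr}\{(\operatorname{Cov}W)^2\}\le a^4$. This proves (6). □

**Lemma 2** *Under (C1)–(C3), $\frac\sigma2\log(\det\Omega_\emptyset/\det\Omega_B)$ converges to a limit $\Psi^{\delta,\kappa}(B)$, and $\Psi^{\delta,\kappa}(B)\to\Psi(B)$ as $(\delta,\kappa)\to(0,0)$.*

*Proof* Let $X'$ agree with $X$ on $\tau(B)$ and be an independent copy elsewhere. Then

$$
\Omega_B=\kappa I+h^{-1}\operatorname{diag}(\pi)-\sum_{j,l}\alpha_j\alpha_lW^{jl},
$$

where

$$
hW^{jl}_{kk'}=P\{U_j(X)+\sigma\gamma_j\varepsilon\in I_k,\ U_l(X')+\sigma\gamma_l\varepsilon'\in I_{k'}\}.
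$$

Unless $j=l$ and $S_j\subset B$, the linear parts of $U_j(X)$ and $U_l(X')$ are linearly independent, by (C2). The pair then has a bounded density. So the entries of $W^{jl}$ are $O(h)$, and $\|W^{jl}\|_{\rm HS}=O(1)$. The rows and columns of the two outer bins are exponentially small in every $W^{jl}$.

Suppose that $S_j\subset B$. Put $g_j(v)=P(-1<v+\gamma_j\varepsilon/\delta\le0)$ and $t_j(k)=\int g_j(v)g_j(v+k)\,dv$. For inner bins,

$$
W^{jj}_{kk'}=\int g_j(v-k)\,g_j(v-k')\,f_j(-R+hv)\,dv\le Ct_j(k-k').
$$

The sequence $t_j$ has Gaussian decay. Outside any neighborhood of the endpoints of the ranges, and for fixed $k-k'$, we have uniformly

$$
W^{jj}_{kk'}=f_j(y_k)t_j(k-k')+o(1),\qquad \pi_k/h=f(y_k)+o(1).
$$

By Poisson summation, with $\operatorname{sinc}x=(\sin x)/x$, the Fourier series of $t_j$ is

$$
\hat t_j(u)=\sum_{l\in\mathbb Z}\operatorname{sinc}^2\Big(\frac{u+2\pi l}2\Big)e^{-\gamma_j^2(u+2\pi l)^2/\delta^2}.
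$$

The squared sinc terms sum to one. Hence $0\le\hat t_j(u)\le e^{-\gamma_j^2u^2/\delta^2}$ for $|u|\le\pi$, and $\hat t_j(\delta\omega)\to e^{-\gamma_j^2\omega^2}$ as $\delta\to0$.

We now freeze coefficients, as in Kac et al. (1953). Split the indices into consecutive blocks of fixed length $N$. Let $\tilde\Omega$ be block diagonal, with the block located at $y$ equal to the Toeplitz matrix of the symbol

$$
\mathfrak s_B(y,u)=\kappa+f(y)-\sum_{j:\,S_j\subset B}\alpha_j^2f_j(y)\hat t_j(u)\in[\kappa,C].
$$

The estimates above give $\|\Omega_B-\tilde\Omega\|_{\rm HS}^2\le CM/N+o(M)$. By (F2), the two log determinants differ by at most $CM/\sqrt N+o(M)$.

Szegő's theorem states that $N^{-1}$ times the log determinant of the $N\times N$ Toeplitz matrix of a positive continuous symbol tends to the mean of the logarithm of the symbol. Let $p\to\infty$ in the Riemann sum over blocks, and then let $N\to\infty$. We obtain

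$$
h\log\det\Omega_B\to\frac1{2\pi}\int_{-R}^R\int_{-\pi}^\pi\log\mathfrak s_B(y,u)\,du\,dy .
$$

Substituting $u=\delta\omega$ gives

$$
\Psi^{\delta,\kappa}(B)=-\frac1{4\pi}\iint_{|\omega|\le\pi/\delta}\log\Big(1-\sum_{j:\,S_j\subset B}\frac{\alpha_j^2f_j(y)\hat t_j(\delta\omega)}{f(y)+\kappa}\Big)d\omega\,dy .
$$

The integrand is dominated by that of (3) and converges to it. □

Let $P_B$ be the density of $V$ given $\mathbf X_B$. Let $Q_B=\varphi(\cdot\,;\nu+\xi_{\theta_0,\tau|_B},\Omega_B)$, which has the same mean. Put $H=\frac12\log\det(2\pi e\,\Omega_\emptyset)$, so that $H=O(M)$.

**Lemma 3** *Under (C1)–(C3), $E\operatorname{KL}(P_B\|Q_B)=o(M)$. Both $\log P_B(V)$ and $\log Q_B(V)$ equal*

$$
-H+\Psi^{\delta,\kappa}(B)/\sigma+o_P(M).
$$

*Moreover, $\sigma I(\mathbf X_B;V)\to\Psi^{\delta,\kappa}(B)$.*

*Proof* Condition on $\mathbf X_B$ and apply Lemma 1 to the centered version of $V/\sqrt\kappa$, with $a^2=2/(\kappa nh)$. The relative entropy of $P_B$ from the normal law with its own mean and covariance $\hat\Omega$ is

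$$
O\big(h^{-1}(nh)^{-1/2}\big)=o(M).
$$

Replacing $\hat\Omega$ by $\Omega_B=E\hat\Omega$ adds the relative entropy between the two normal laws. This is at most $\kappa^{-2}\|\hat\Omega-\Omega_B\|_{\rm HS}^2$. The matrix $\hat\Omega-\kappa I$ is an average of $n$ i.i.d. matrices of Hilbert–Schmidt norm at most $1/h$, so the expected addition is $O(1/(nh^2))=o(M)$.

By (F4), $\log P_B(V)-\log Q_B(V)=o_P(M)$. Under $Q_B$, the quadratic form in $\log Q_B(V)$ is $\chi^2_M$. It deviates from $M$ by a fixed multiple of $M$ with probability exponentially small in $M$. By (F4) again, it equals $M+o_P(M)$ under the true law. Lemma 2 now gives the expansion. The last claim follows from

$$
\operatorname{Ent}(V\mid\mathbf X_B)=\tfrac12\log\det(2\pi e\,\Omega_B)-E\operatorname{KL}(P_B\|Q_B). \qquad\square
$$

**Lemma 4** *Assume (C1)–(C3) and $\log\log n=o(\log p)$. The set $\{\nu_\vartheta:\vartheta\in\Theta,\ \|\nu_\vartheta-\nu\|_\infty\le2M^2\}$ can be covered by $e^{o(M)}$ Euclidean unit balls.*

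*Proof* Let $D=J(s+3)$ be the number of coordinates of $\vartheta$. Each $\pi_{\vartheta,k}$ is a sum or difference of terms $\alpha_j$ and $\alpha_jE\Phi\{(y-U_j)/(\sigma\gamma_j)\}$ with $y$ a grid point. Moving the coordinates of $\vartheta\in\Theta$ by complex amounts of modulus at most $4\sigma$ changes the argument of $\Phi$ by $O(1)$. Since $\Phi$ is entire and bounded on horizontal strips, $\pi_{\vartheta,k}$ is holomorphic and uniformly bounded on these polydiscs.

Cover $\Theta$ by $O(\sigma^{-D})$ cubes of half-side $\sigma$ centered in $\Theta$. On each cube, Cauchy's estimates show that the Taylor polynomial of degree $d=\lceil2\log_2n\rceil$ approximates $\pi_{\vartheta,k}$ within $Cn^{-2}$. So $\nu_{\vartheta,k}$ is within $1/(4M)$ of a polynomial $\tilde\nu_k(\vartheta)$ of degree $d$.

Any $N$ polynomials of degree at most $d$ in $D$ variables have at most $(CdN)^D$ sign patterns (Warren 1968; Pollack and Roy 1993). Apply this to

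$$
\tilde\nu_k-\nu_k-l/(2M),\qquad k\le M,\quad l\in\mathbb Z,\quad |l|\le5M^3 .
$$

Two points of the set that arise from the same cube and pattern differ by at most $1/M$ in each coordinate. The number of classes is at most $(CM^5\log n)^D=e^{o(M)}$. □

*Proof of Theorem 2 and part 1 of Theorem 5.* From now on $V$ and $\xi_{\theta,\iota}$ refer to the uncontaminated data. For $w\in\mathbb R^M$, put

$$
\varphi_{\theta,\iota,w}=\varphi(\cdot\,;w+\xi_{\theta,\iota},\Omega_{\theta,B}),\qquad 
\mathcal D(\theta,\iota,w)=-\log\varphi_{\theta,\iota,w}(V)+(1+\delta)|B|\log p .
$$

Both $\mathbf e(y)$ and $q_{\theta,B}(x)$ are probability vectors, whatever their arguments. Criterion (5) on the contaminated data therefore equals $\mathcal D(\theta,\iota,\nu_\vartheta+\mathbf o+\mathbf u)$, where $\mathbf u=\mathbf u(\theta,\iota)$ satisfies

$$
\|\mathbf u\|_1\le2(s+1)m/\sqrt{nh}\le r .
$$

By Lemma 2, we can choose $\delta_0$ so that $T_c$ is the unique maximizer of

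$$
\Psi^*(B)=\Psi^{\delta,\kappa}(B)-(1+\delta)c|B| .
$$

*Step 1: reduction to a finite family.* Take $\iota=\tau|_{T_c}$, $\vartheta=\theta_0$, $\mathbf o=-\mathbf u$, and $\theta\in\Theta_n$ nearest to $\theta_0$. By (F1), $E|\xi_{\theta,\iota}-\xi_{\theta_0,\iota}|^2=O(\sigma^3)$ and $\|\Omega_{\theta,T_c}-\Omega_{T_c}\|_{\rm tr}=O(\sigma)$. By (F3) and Lemma 3, the minimum of (5) is at most

$$
H-\Psi^*(T_c)/\sigma+o_P(M). \tag{7}
$$

Since $\log\det\Omega_{\theta,B}\ge M\log\kappa$, the quadratic form at the minimizer is at most $CM$ with probability tending to one. The residual there has Euclidean norm at most $CM$, by (F1).

There are $e^{O(M)}$ pairs $(\theta,\iota)$. Hoeffding's inequality and a union bound give $\max\|\xi_{\theta,\iota}\|_\infty\le M^2$ with probability tending to one. Also $|V-\nu|=O_P(\sqrt M)$. So the minimizing $\nu_\vartheta$ lies in the set of Lemma 4, with probability tending to one.

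Round $\mathbf o+\mathbf u$ toward zero to an integer vector. The squared rounding error is at most $2r=o(M)$, and there are $e^{o(M)}$ integer vectors of $\ell_1$-norm at most $2r$. By (F3), there is thus a deterministic set $\mathcal W$ of size $e^{o(M)}$ such that

$$
\mathcal D(\hat\theta,\hat\iota,\hat w)\le H-\Psi^*(T_c)/\sigma+o_P(M)\quad\text{for some }\hat w\in\mathcal W. \tag{8}
$$

*Step 2: the selected set.* Fix $B'\subset[s]$ and $t\ge0$. Consider the triples $(\theta,\iota,w)$, with $\theta\in\Theta_n$ and $w\in\mathcal W$, for which the image of $\iota$ consists of $\tau(B')$ and $t$ columns outside $\tau([s])$. There are at most $p^te^{o(M)}$ of them.

Condition on all columns except $\tau([s]\setminus B')$. Then $V$ has density $P_{B'}$, and each $\varphi_{\theta,\iota,w}$ is a fixed probability density. Hence $E\{\varphi_{\theta,\iota,w}(V)/P_{B'}(V)\}\le1$. Markov's inequality, applied to the sum over these triples, and Lemma 3 give, uniformly,

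$$
\mathcal D(\theta,\iota,w)\ge H-\Psi^*(B')/\sigma+\delta t\log p-o_P(M).
$$

Comparison with (8) forces $B'=T_c$ and $t=0$. This proves assertion 1. It also gives

$$
\log\varphi_{\hat\theta,\hat\iota,\hat w}(V)\ge\log Q_{T_c}(V)-o_P(M). \tag{9}
$$

*Step 3: the components.* Fix $\rho\in(0,b)$. Consider a pair $(\theta,\iota)$ with image $\tau(T_c)$. Call it *bad* if either it or the true model has a resolved component at distance at least $\rho$ from all resolved components of the other. Let $u(x)$ be the regression function of that component, where $x$ is the value of $X_{T_c}$. Let $k(x)$ be the index of the bin containing $u(x)$. Let $d(x)$ be the vector $q$ of the candidate minus that of the true model.

The model containing $u$ gives bin $k(x)$ a conditional probability bounded below. For any component $U'$ of the other model, resolved or not, $U'-u$ is an affine function of i.i.d. covariates whose coefficient vector has norm at least $\rho$. Either one of its slopes is bounded away from zero, so that it has a bounded density, or the function itself is bounded away from zero. Thus the other model gives bin $k(x)$ an expected probability that tends to zero, uniformly over bad pairs.

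It follows that $\sum_kEd_k^2\gtrsim1$. By (F1), $Ed_k^2\le E|d_k|\le Ch$ and $\sum_k(Ed_k)^2=O(h)$. So a fixed fraction of the $M$ coordinates have $\operatorname{Var}d_k\gtrsim h$.

Put $\Xi=\xi_{\theta,\iota}-\xi_{\theta_0,\tau|_{T_c}}$. On those coordinates $E\Xi_k^2\gtrsim1$ and $E\Xi_k^4\le C$, so $E|\Xi_k|\gtrsim1$. Since $\Xi_k$ is centered, $E|\Xi_k+x|\ge\frac12E|\Xi_k|$ for every constant $x$. Therefore $E\|\Xi+w-\nu\|_1\gtrsim M$ for every $w$.

Changing one row changes this norm by at most $4/\sqrt{nh}$. McDiarmid's inequality shows that the norm exceeds half its mean except with probability exponentially small in $M$. There are only $e^{o(M)}$ bad triples. With probability tending to one, all of them satisfy $\|v\|_1\gtrsim M$, where $v=\Xi+w-\nu$ is the difference between the means of $\varphi_{\theta,\iota,w}$ and $Q_{T_c}$.

On this event, put $\bar\Omega=\Omega_{\theta,B}+\Omega_{T_c}$ and $z=\operatorname{sign}v$. The formula for the affinity of two normal laws, the Cauchy–Schwarz inequality and (F1) give

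$$
\int\sqrt{\varphi_{\theta,\iota,w}\,Q_{T_c}}\le\exp\Big(-\tfrac14v^T\bar\Omega^{-1}v\Big)\le\exp\Big(-\frac{\|v\|_1^2}{4z^T\bar\Omega z}\Big)\le e^{-c_1M}
$$

for some $c_1>0$. If $V$ had density $Q_{T_c}$, the probability that some bad triple satisfies $\varphi_{\theta,\iota,w}(V)\ge e^{-c_1M}Q_{T_c}(V)$ would be at most $e^{-c_1M/2+o(M)}$. By (F4) and Lemma 3, this probability tends to zero under the true law. In view of (9), $(\hat\theta,\hat\iota)$ is not bad, with probability tending to one. Since nonzero slopes have modulus at least $b$, assertion 2 follows. □

We turn to the lower bounds. Let $(\Xi_i,Y_i)$ be i.i.d. copies of a pair $(\Xi,Y)$. For an interval $A$, draw $N$ pairs conditionally on $Y\in A$. Let $\mathcal I(A)$ be the supremum over $N$ of the mutual information between $(\Xi_1,\dots,\Xi_N)$ and the unordered $Y_i$.

Under the conditioned law, let $Y^*$ be a conditionally independent copy of $Y$ given $\Xi$. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of the Markov kernel $Y\mapsto Y^*$. Their sum is one plus the chi-squared divergence of the law of $(\Xi,Y)$ from the product of its marginals. This sum will always be finite below.

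**Lemma 5**

1. *$\mathcal I(A)\le-\sum_{k\ge1}\log(1-\lambda_k)$.*
2. *If $F$ is the vector of counts in a finite partition $(A_l)$ of $A$, then $I(\Xi_1,\dots,\Xi_N;\mathcal Y\mid F)\le\sum_l\mathcal I(A_l)$.*
3. *If $A$ is the disjoint union of $A'$ and $A''$, then*
$$\mathcal I(A)\le\mathcal I(A')+\mathcal I(A'')-\log P(Y^*\in A''\mid Y\in A').$$

*Proof* The likelihood ratio of the unpaired sample against independence has second moment, under independence, equal to the coefficient of $z^N$ in $\prod_{k\ge0}(1-z\lambda_k)^{-1}$ (Bai and Hsing 2005; Jiao et al. 2025, Theorem 1). This coefficient is at most $\prod_{k\ge1}(1-\lambda_k)^{-1}$. The mutual information is at most the logarithm of the second moment, which proves part 1.

For part 2, reveal the cell of each $Y_i$ along with $\Xi_i$. Given $F$, these cell labels are independent of $\mathcal Y$. Given the labels, the cells contain independent samples from the conditioned laws. The chain rule gives the bound.

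For part 3, apply part 1 to the binary variable $1_{A'}(Y)$, whose unordered sample is equivalent to $F$. Its only nontrivial eigenvalue satisfies

$$
1-\lambda_1=\frac{P(Y\in A',\,Y^*\in A'')}{P(Y\in A')P(Y\in A'')}\ge P(Y^*\in A''\mid Y\in A').
$$

Then add the bound of part 2. □

Let $t_1<\dots<t_N$ be the grid points in $[y_-+\delta^2,\,y_+-\delta^2]$. They cut the line into cells $A_0,\dots,A_N$, from left to right. Put $F_k=\#\{i:Y_i\le t_k\}$ and $F=(F_1,\dots,F_N)$.

**Lemma 6** *Under (C1)–(C4), there is a constant $C_0$ such that, for all small $\delta$,*

$$
\limsup\ \sigma I(\mathbf X_{[s]};\mathcal Y\mid F)\le C_0\delta .
$$

*Proof* Constants in this proof do not depend on $\delta$. We use Lemma 5 with $\Xi=(X_{[s]},Z)$. Let $f_\sigma$ be the density of $Y$.

By (C1), each $f_j$ is within constant factors of the density it would have for uniform covariates. So $f$ is bounded below on compact subsets of $(y_-,y_+)$. Near $y_-$ we have $f(u)\asymp(u-y_-)^l$ for some $0\le l<s$, and similarly near $y_+$. For $y\ge y_--\sigma$ close to $y_-$, this gives

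$$
f_\sigma(y)\gtrsim\sigma^{-1}\int_{y+2\sigma}^{y+3\sigma}f\gtrsim\{(y-y_-)_++\sigma\}^l .
$$

Consequently, for all $u$ and all $y\in[y_--\sigma,\,y_++\sigma]$,

$$
f(u)\le Cf_\sigma(y)(1+|u-y|/\sigma)^s .
$$

For such $y$, therefore,

$$
\text{the density of }\varepsilon\text{ given }Y=y\text{ is at most }C(1+|x|)^s\varphi(x). \tag{10}
$$

In particular, $|(\log f_\sigma)'(y)|=|E\{\varepsilon/(\sigma\gamma_Z)\mid Y=y\}|\le C/\sigma$.

*Single bins.* Let $A$ be a bin meeting $(y_-,y_+)$. Conditionally on $Y\in A$, let $\ell$ be the density of $(\Xi,Y)$ relative to the product of its marginals. Across $A$, $\log f_\sigma$ varies by at most $C\delta$. The logarithm of the density of $Y$ given $\Xi$ varies by at most $C\delta(1+|\varepsilon|)$. So $|\log\ell|\le C\delta(1+|\varepsilon|)$, and (10) gives

$$
\sum_{k\ge1}\lambda_k=E(\ell+\ell^{-1}-2)\le C\delta^2 .
$$

Hence $\mathcal I(A)\le C\delta^2$ for small $\delta$. There are $O(1/(\delta\sigma))$ such bins, and together they contribute at most $C\delta/\sigma$.

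*Splitting an end cell.* Remove bins one at a time from the right end of $A_0$, until a half-line $(-\infty,t]$ with $t\le y_-$ remains. This takes at most $\delta/\sigma+2$ steps. Consider a step that removes the bin $A'$ and leaves $A''$. Given $Y\in A'$, (10) shows that $U_Z$ is within $C\sigma$ of $A'$ with probability at least $\frac12$. On this event, $Y^*$ falls in $A''$ with probability bounded below. By part 3 of Lemma 5, each step costs at most $C$, in addition to $\mathcal I(A')$.

*The tail.* Let $A=(-\infty,t]$. Given $\Xi$ and $Y\in A$, the density of $Y$ is

$$
g(y\mid\Xi)=\frac{\varphi(d+v)}{\sigma\gamma_Z\{1-\Phi(d)\}},\qquad d=\frac{U_Z-t}{\sigma\gamma_Z}\in[0,C/\sigma],\quad v=\frac{t-y}{\sigma\gamma_Z}\ge0 .
$$

The normal hazard rate at $d\ge0$ lies between $\frac12$ and $1+d$. So $\sigma g$ lies between constant multiples of $e^{-dv-v^2/2}$ and $(1+d)e^{-dv-v^2/2}$.

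For the upper bound, put $x=(t-y)/\sigma$. Then

$$
\sum_k\lambda_k\le\int_A\sup_\Xi g(y\mid\Xi)\,dy\le C\int_0^\infty\{1+\min(\sigma^{-1},x^{-1})\}e^{-b^2x^2/2}\,dx\le C\log(1/\sigma).
$$

The lower bound gives $g\gtrsim1/\sigma$ on $[t-\sigma^2,t]$ for every $\Xi$. This is a Doeblin condition with mass of order $\sigma$, so $1-\lambda_1\gtrsim\sigma$. Since $-\log(1-x)\le x\{1-\log(1-x)\}$, we obtain $\mathcal I(A)\le C\log^2(1/\sigma)=o(1/\sigma)$.

The cell $A_N$ is treated in the same way. Part 2 of Lemma 5 completes the proof. □

**Lemma 7** *Under (C1)–(C4), for small $\delta$ there is a constant $C_\delta$, not depending on $\kappa$, such that*

$$
\limsup\ \sigma\{I(\mathbf X_{[s]};F)-I(\mathbf X_{[s]};V)\}\le C_\delta\sqrt\kappa .
$$

*Proof* Let $\zeta_k$ be $\sqrt{\kappa nh}$ times the sum of the $G_l$ over the bins to the left of $t_k$. Then $F+\zeta$ is a function of $V$. Let $\Upsilon$ be independent and uniform on $[0,1)^N$, and put $\tilde F=F+\Upsilon$. Using data processing and $\operatorname{Ent}(\tilde F+\zeta)\ge\operatorname{Ent}(\tilde F)$, we have

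$$
I(\mathbf X_{[s]};F)-I(\mathbf X_{[s]};V)\le I(\mathbf X_{[s]};\tilde F)-I(\mathbf X_{[s]};\tilde F+\zeta)\le I(\zeta;\tilde F+\zeta\mid\mathbf X_{[s]}). \tag{11}
$$

If $Y_i\in A_k$, let $K_i$ be $k$ or $k+1$ according to a fair coin. Since $\zeta$ is independent of $(\mathbf X_{[s]},K)$, conditioning also on $K=(K_i)$ can only increase the last term of (11). Now

$$
F_k=\#\{i:K_i<k\}+D_k,\qquad D_k=\#\{i:K_i=k,\ Y_i\le t_k\}.
$$

Given $(\mathbf X_{[s]},K)$, the $D_k$ are independent, and each is a sum of independent Bernoulli variables. Let $v_k$ be the conditional variance of $D_k$.

Put $a=P(Y\in A_{k-1}\mid X)$ and $a'=P(Y\in A_k\mid X)$. The variable $v_k$ is a sum of $n$ i.i.d. terms in $[0,\frac14]$, and

$$
Ev_k=\frac n2E\frac{aa'}{a+a'}\ge\frac n2E(aa')\gtrsim nh .
$$

The last step holds because $a$ and $a'$ are bounded below when some $U_j$ is within $\sigma$ of $t_k$, and $f$ is bounded below near $t_k$. By Chernoff's bound, $v_k\ge\frac12Ev_k$ except with probability exponentially small in $nh$. In particular, $E(v_k+\frac1{12})^{-1}\le C/(nh)$.

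A sum $D$ of independent Bernoulli variables with variance $v>0$ satisfies the uniform local limit bound (see Pitman 1997)

$$
\sup_l\big|\sqrt v\,P(D=l)-\varphi\{(l-ED)/\sqrt v\}\big|\le C/\sqrt v .
$$

Hence

$$
\operatorname{Ent}(D)\ge\tfrac12\log v-E\log\big[\varphi\{(D-ED)/\sqrt v\}+C/\sqrt v\big].
$$

Together with the central limit theorem and $\operatorname{Ent}(D)\ge0$, this gives

$$
\operatorname{Ent}(D)\ge\tfrac12\log\{2\pi e(v+\tfrac1{12})\}-\varrho(v),
$$

where $\varrho$ is a bounded function, the same for all such sums, with $\varrho(v)\to0$ as $v\to\infty$.

Put $\Lambda=\operatorname{diag}(v_k+\frac1{12})$ and $\Sigma=\operatorname{Cov}\zeta$. The normal law maximizes entropy for a given covariance. So the right side of (11) is at most

$$
\tfrac12E\log\det(I+\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2})+\sum_kE\varrho(v_k)\le\tfrac12\log\det\{I+C\Sigma/(nh)\}+o(M),
$$

by concavity of $\log\det$. The matrix $\Sigma/(\kappa nh)$ is a principal submatrix of $(\min(k,l))_{k,l\le M}$, whose $k$th largest eigenvalue is at most $CM^2/k^2$. Finally,

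$$
\sum_{k\ge1}\log(1+C\kappa M^2/k^2)\le\pi M\sqrt{C\kappa}. \qquad\square
$$

*Proof of Theorem 1.* The vector $V$ is generated from $\mathcal Y$ and independent noise, and $F$ is a function of $\mathcal Y$. Therefore

$$
I(\mathbf X_{[s]};\mathcal Y\mid V)=I(\mathbf X_{[s]};\mathcal Y\mid F)+I(\mathbf X_{[s]};F)-I(\mathbf X_{[s]};V).
$$

For the same reason,

$$
\log L_B=\log P_B(V)-\log P_\emptyset(V)+\Lambda_B,
$$

where $\Lambda_B$ is the conditional information density of $\mathbf X_B$ and $\mathcal Y$ given $V$. Its mean is $I(\mathbf X_B;\mathcal Y\mid V)\le I(\mathbf X_{[s]};\mathcal Y\mid V)$. By (F4) and Lemmas 6 and 7,

$$
\limsup\ \sigma E|\Lambda_B|\le C_0\delta+C_\delta\sqrt\kappa .
$$

By Lemma 3, $\sigma(\log L_B-\Lambda_B)$ converges to $\Psi^{\delta,\kappa}(B)$ in probability, and so does its expectation. Let $\kappa\to0$ and then $\delta\to0$, and apply Lemma 2. □

*Proof of Theorem 3.* Reveal $\tau|_{T_c}$. For an extension $\tau'$ of this restriction to $[s]$, let $L(\tau')$ be the function $L_{[s]}$ evaluated at the columns chosen by $\tau'$. The posterior probability of $\tau'$ is proportional to $L(\tau')$.

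Let $\bar L$ be the average of $L(\tau')$ over the $\{1+o(1)\}p^{s-|T_c|}$ extensions. It is the density of $(\mathbf X,\mathcal Y)$, given $\tau|_{T_c}$, relative to the product of the marginals. Since $L_{T_c}$ is another such density, $E(L_{T_c}/\bar L)\le1$. Thus $1/\bar L=O_P(1)/L_{T_c}$.

Now consider the extensions with $\tau'(k)=\tau(k)$. Group them by the set $B\supset T_c\cup\{k\}$ for which the image of $\tau'$ meets $\tau([s])$ in $\tau(B)$. A group has at most $s!\,p^{s-|B|}$ members. Given $\tau$ and all columns except $\tau([s]\setminus B)$, the density of $\mathcal Y$ is $L_B$, while each $L(\tau')$ in the group is a fixed probability density. So $E\{L(\tau')/L_B\}\le1$.

By Markov's inequality and Theorem 1, the posterior probability of the true value of $\tau(k)$ is at most

$$
O_P(1)\sum_{B\supset T_c\cup\{k\}}p^{|T_c|-|B|}\,\frac{L_B}{L_{T_c}}=p^{-\Delta_k/c+o_P(1)} .
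$$

Choose $a'$ with $a<a'<\Delta_k/c$. The probability that the true value has posterior probability above $p^{-a'}$ tends to zero. The members of $\hat{\mathcal L}$ with posterior probability at most $p^{-a'}$ have total posterior probability at most $p^{a-a'}$. Hence $P\{\tau(k)\in\hat{\mathcal L}\}\to0$. □

Corollary 1 follows. If $c<\Gamma$, then $T$ is the unique maximizer of $\Psi_c$, and Theorem 2 applies. The $J$ true components are distinct, so they are matched by the $J$ fitted ones. If $c>\Gamma$, then $T_c\ne T$, and Theorem 3 applies to lists of size $|T|$.

*Proof of Theorem 4.* Put $w=b\sigma/\sqrt2$. Write $Y_i=W_i+w\varepsilon_i'$, where $\varepsilon_i'$ is standard normal and independent of $W_i$. Given the label, $W_i$ is normal with standard deviation $v\ge w$. Replace $W_i$ by a variable $\tilde W_i$ on the lattice $d\mathbb Z$, $d=b\sigma/\sqrt{\log n}$, with probabilities proportional to the same normal density.

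Let $\varphi_t$ be the $N(0,t^2)$ density. We have

$$
\varphi_v(x-u)\varphi_w(y-x)=\varphi_{\sqrt{v^2+w^2}}(y-u)\,\varphi_t(x-u')
$$

for some $u'$, where $t^{-2}=v^{-2}+w^{-2}$ and so $t\ge b\sigma/2$. Poisson summation gives $d\sum_l\varphi_t(ld-u')=1+O(n^{-4})$ for all such $t$ and $u'$. The replacement therefore changes the law of the sample by $O(n^{-3})$ in total variation.

Except with probability $O(1/n)$, all $|\tilde W_i|$ are at most $R+C\sigma\sqrt{\log n}$. This range contains at most $n_0=C(\sigma^{-1}\sqrt{\log n}+\log n)$ lattice points. The modified unordered sample is generated from the counts at these points by a randomization that does not depend on the model. The counts take at most $(n+1)^{n_0}$ values. A statistic with that many values identifies a uniform index among $K$ with probability at most $(n+1)^{n_0}/K$. □

*Proof of part 2 of Theorem 5.* Fix a small $\delta$. Let $\mathbf n$ be the vector of counts in $A_0,\dots,A_N$, which is equivalent to $F$. The adversary draws an independent copy $\mathbf n'$. In each cell, it keeps $\min(n_l,n_l')$ responses chosen at random. It replaces the other responses by fresh draws from $f_\sigma$, conditioned on the cells that are short, so that the counts become $\mathbf n'$. Call the result $\mathcal Y'$.

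The expected number of replacements is

$$
\tfrac12E\|\mathbf n-\mathbf n'\|_1\le\sqrt{n(N+1)}=O(\sqrt{n\log p})=o(m).
$$

If more than $m$ are needed, the adversary does nothing. This changes all probabilities by $o(1)$, so we may ignore it.

Given $(\mathbf n,\mathbf n')$, the law of $\mathcal Y'$ depends only on $\mathbf n'$. By the chain rule, data processing and Lemma 6,

$$
\begin{aligned}
I(\tau,\mathbf X;\mathcal Y')=I(\mathbf X_{[s]};\mathcal Y')&\le I(\mathbf X_{[s]};\mathcal Y'\mid\mathbf n,\mathbf n')\\
&\le I(\mathbf X_{[s]};\mathcal Y\mid F)\le\{C_0\delta+o(1)\}/\sigma .
\end{aligned}
$$

If $\mathcal Y'$ were independent of $(\tau,\mathbf X)$, a list of size $p^a$ would contain $\tau(k)$ with probability at most $p^{a-1}$. By (F4), the true probability is at most

$$
\frac{C_0\delta+o(1)}{(1-a)c},
$$

where the $o(1)$ term does not depend on the list or on $a$. Letting $\delta\to0$ slowly enough completes the proof. □
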